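\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\w}{\mathbf w}
\newcommand{\wo}{\mathbf w^{\rm opt}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Sharp Conditions for the Asymptotic Optimality of Distributional Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional synthetic control (DSC) estimator with $J$ control units and $M$ quantile draws is known to be asymptotically optimal, under four moments, when the smallest attainable risk dominates $J^2M^{-1/2}$. We first show that the factor $J^2$ can be deleted. We then account for the estimation of each quantile function from $n$ observations, and find the exact worst-case threshold for DSC under $p$ moments, for every $p>2$. The number of controls may grow almost exponentially in $n$. Finally, for $p>4$ and $T_0$ pre-treatment periods, we prove that the threshold for the best possible weighting rule is $[n\min\{n,\log(1+T_0/\log(eJ))\}]^{-1/2}$. DSC attains it exactly when $T_0$ is bounded, and a bias-corrected rule always attains it.
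\end{abstract}

\section{Introduction}

Many policies are adopted by a single state or firm, while their consequences are recorded for individuals. The synthetic control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) predicts the untreated aggregate outcome of such a unit from a weighted average of control units. The distributional synthetic control (DSC) method of Gunsilius (2023) averages quantile functions instead, and so yields a treatment effect at every quantile.

Zhang et al. (2024) prove that DSC is asymptotically optimal: its post-treatment risk, divided by the risk $\bar\xi$ of the best weights, tends to one. They require $\bar\xi\gg J^2M^{-1/2}$, where $J$ counts the controls and $M$ counts the quantile draws, with $M$ proportional to the within-unit sample size $n$. This forces $J=o(n^{1/4})$. They also fix the number $T_0$ of pre-treatment periods, and control the sampling error of the empirical quantiles by a high-level assumption. Their theorem, which follows the analysis of classical synthetic control in Zhang et al. (2022), is the strongest optimality result for DSC that we know. Other recent theory concentrates on inference. Van Dijcke et al. (2026) justify a bootstrap, Alvarez and Orestes (2026) give distributional approximations for quantile mixtures with many components, and Wied (2026) treats conditional distributions.

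In this paper we determine how large $\bar\xi$ has to be. First, in the framework of Zhang et al. (2024), we show that $\bar\xi\gg M^{-1/2}$ suffices for independent or $\phi$-mixing draws, whatever $J$ and $T_0$ are. Second, we bound the sampling error using only $p>2$ population moments. It depends on $J$ only through $\log J$, even for heavy-tailed outcomes. Third, we show that no term of the resulting condition can be reduced. Fourth, for $p>4$, we find the threshold for the best of all weighting rules, jointly in $n$, $J$ and $T_0$. The first two results rest on the monotonicity of quantile functions. An average of any number of them is monotone, and their extreme values all occur at the two ends of $(0,1)$.

Rates of the form $(\log J/n)^{1/2}$ are familiar from convex aggregation with a known bounded dictionary (Tsybakov, 2003; Lecu\'e, 2013). Here the dictionary is estimated and unbounded. Our fourth result uses polynomial approximation and moment matching, as developed for nonsmooth functionals by Lepski et al. (1999), Cai and Low (2011) and Jiao et al. (2018). The closest work in that direction is Bourarach et al. (2026), who find three analogous sampling regimes for estimating the mean and covariance of random quantile functions on a compact interval. They do not study the choice of weights.

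Section 2 sets up the method, Section 3 states the results, Section 4 discusses the assumptions and Section 5 concludes. All proofs are in the Appendix.

\section{The DSC method}

Unit $1$ is treated and units $2,\dots,J+1$ are controls, with $J\ge2$. The sets $\cT_0$ and $\cT_1$ contain the $T_0$ pre-treatment and $T_1$ post-treatment periods. Let $F_{jt}$ be the distribution function of the untreated outcome of unit $j$ in period $t$, and let $Q_{jt}\in L^2(0,1)$ be its quantile function. We call the array $(F_{jt})$ a \emph{population}. For each $j$ and $t\in\cT_0$ we observe $n$ i.i.d.\ outcomes from $F_{jt}$, which give empirical versions $\wh F_{jt}$ and $\wh Q_{jt}$. These data are denoted by $\mathcal D$. We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and $\|\cdot\|=\|\cdot\|_2$.

Let $\cH$ be the simplex of weights $\w=(w_2,\dots,w_{J+1})^\top$, and put
\[
h_{t,\w}=\sum_{j\ge2}w_jQ_{jt}-Q_{1t},\qquad \wh h_{t,\w}=\sum_{j\ge2}w_j\wh Q_{jt}-\wh Q_{1t}.
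\]
Let $P_M$ be the empirical measure of draws $V_1,\dots,V_M\in(0,1)$. The loss, the risk given the data, and the population risk are
\[
L_t(\w)=\int \wh h_{t,\w}^2\,dP_M,\qquad R_t(\w)=\|\wh h_{t,\w}\|^2,\qquad R_t^0(\w)=\|h_{t,\w}\|^2 .
\]
The last two are squared 2-Wasserstein distances. For given $\lambda_t\ge0$ summing to one, the DSC weight is
\[
\wh\w=\sum_{t\in\cT_0}\lambda_t\wh\w_t,\qquad \wh\w_t\in\arg\min_{\w\in\cH}L_t(\w),
\]
where $\wh\w_t$ is a measurable function of the draws and the period-$t$ data. More generally, a \emph{rule} is any $\cH$-valued measurable function of $\mathcal D$ and of independent randomization. Performance is measured by
\[
\bar R(\w)=\frac1{T_1}\sum_{t\in\cT_1}R_t^0(\w),\qquad \bar\xi=\min_{\w\in\cH}\bar R(\w)=\bar R(\wo).
\]
A rule $\w$ is \emph{asymptotically optimal} if $\bar R(\w)/\bar\xi\to1$ in probability.

\section{Assumptions and main results}

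Fix $p>2$. Let $\phi(k)$ and $\alpha(k)$ be the uniform and strong mixing coefficients of the draws.

\begin{assumption}\label{as1}
Each $V_m$ is uniform on $(0,1)$, the draws are independent of $\mathcal D$, and either

(a) $\phi(k)\le Ak^{-\nu}$ for some $\nu>0$, in which case we set $M_e=M$; or

(b) $\alpha(k)\le Ak^{-\nu}$ for some $\nu>1$, in which case we set $M_e=M^{\nu/(\nu+1)}$.
\end{assumption}

\begin{assumption}\label{as2}
$\|Q_{jt}\|_p\le B$ for all $j$ and all $t\in\cT_0$.
\end{assumption}

\begin{assumption}\label{as3}
The samples for different pairs $(j,t)$ are independent.
\end{assumption}

The change in risk between the pre- and post-treatment periods enters through
\[
\wh\delta=\sum_{t\in\cT_0}\lambda_t\sup_\cH|R_t-\bar R|,\quad
\delta=\sum_{t\in\cT_0}\lambda_t\sup_\cH|R^0_t-\bar R|,\quad
\delta_*=\sup_\cH\Big|\frac1{T_0}\sum_{t\in\cT_0}R_t^0-\bar R\Big|.
\]
Positive constants $c,C$ depend only on $p,A,\nu$, and on $\eta$ or $c_0$ where these appear. In particular they do not depend on $n,M,J,T_0,T_1$. Put $\rho_M=M_e^{-(1-2/p)}$. Our first result is conditional on the data, as in Zhang et al. (2024).

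\begin{theorem}\label{th1}
Let Assumption \ref{as1} hold and let $\wh B=\max_{j,\,t\in\cT_0}\|\wh Q_{jt}\|_p$. For every $\eta\in(0,1]$,
\[
\E[\bar R(\wh\w)\mid\mathcal D]\le(1+\eta)\bar\xi+C\wh B^2\rho_M+3\wh\delta .
\]
Hence, for arbitrary $J$ and $T_0$, DSC is asymptotically optimal if $\wh B=O_p(1)$, $\wh\delta=o_p(\bar\xi)$ and $\rho_M=o(\bar\xi)$.
\end{theorem}

For $p=4$ in case (a), the last condition is $\bar\xi^{-1}M^{-1/2}=o(1)$. This is the condition of Zhang et al. (2024) without the factor $J^2$.

The quantities $\wh B$ and $\wh\delta$ still contain the sampling error. They can be large when $J$ is large, because some control then has an outlier. The next theorem dispenses with them. Put $\Lambda=\log(eJ)$ and
\[
r=\begin{cases}(\Lambda/n)^{1/2},&p>4,\\ \{(\Lambda+\log n)/n\}^{1/2},&p=4,\\ (\Lambda/n)^{1-2/p},&2<p<4.\end{cases}
\]

\begin{theorem}\label{th2}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\Lambda\le n$.

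(i) For every $\eta\in(0,1]$, $\E\bar R(\wh\w)\le(1+\eta)\bar\xi+CB^2(r+\rho_M)+3\delta$. Hence DSC is asymptotically optimal if $B=O(1)$, $\delta=o(\bar\xi)$ and
\begin{equation}\label{cond}
\bar\xi^{-1}(r+\rho_M)=o(1).
\end{equation}

(ii) If the draws are i.i.d.\ and $M\ge c_0n$, then $\E\bar R(\wh\w)\le\bar\xi+CB^2r+2\delta$.

(iii) In the setting of (ii), suppose that $T_1^{-1}\sum_{t\in\cT_1}\|\sum_{j\ge2}u_jQ_{jt}\|^2\ge\kappa|\mathbf u|^2$ whenever $\sum_ju_j=0$, where $\kappa>0$ and $|\cdot|$ is the Euclidean norm. Then
\[
\E|\wh\w-\wo|\le C\kappa^{-1}J^{1/2}\big(J^{2/p}B^2r+\delta\big).
\]
\end{theorem}

If $\bar\xi$ is bounded away from zero, (\ref{cond}) asks only that $M\to\infty$ and $\log J=o(n)$. Part (ii) also covers perfect fit. The weight bound of Zhang et al. (2024) contains $\bar\xi^{1/2}+M^{-1/4}J$, and so does not vanish under a fixed imperfect fit. Part (iii) has no term in $\bar\xi$. It gives the rate $n^{-1/2}$ when $J$ and $\kappa$ are fixed, $p>4$ and $\delta=O(n^{-1/2})$.

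For the converse results, call a population \emph{$\rho$-hard} for a rule $\w$ if it satisfies Assumption \ref{as2} with $B=1$ and, under Assumption \ref{as3},
\[
c\rho\le\bar\xi\le C\rho\qquad\text{and}\qquad \Pr\{\bar R(\w)\ge(1+c)\bar\xi\}\ge c .
\]
On such populations the rule is not asymptotically optimal, and its expected excess risk is at least of order $\rho$. A population is \emph{time-invariant} if $F_{jt}$ does not depend on $t$, in which case $\delta=\delta_*=0$.

\begin{theorem}\label{th3}
Let $n,M,J,T_0$ and $(\lambda_t)$ be arbitrary, with $\Lambda\le n$.

(i) There are draws satisfying Assumption \ref{as1} (i.i.d.\ in case (a), and with $A=2$ in case (b)) and a time-invariant population with at most $J$ controls that is $(r+\rho_M)$-hard for DSC.

(ii) For every rule, some time-invariant population is $\{\Lambda/(nT_0)\}^{\min(1/2,\,1-2/p)}$-hard.
\end{theorem}

Thus (\ref{cond}) is the exact worst-case condition for DSC, including the term $\log n$ at $p=4$. When $T_0$ is bounded and $p\ne4$, no rule improves on $r$. The threshold for DSC does not fall as $T_0$ grows, however. Our last theorem shows how far it can fall for another rule. Define
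\[
N=n\min\Big\{n,\ \log\Big(1+\frac{T_0}{\Lambda}\Big)\Big\}.
\]

\begin{theorem}\label{th4}
Let $p\ge4$, and let $n,J,T_0$ be arbitrary.

(i) There is a rule $\wt\w$, depending on $p$ and $B$, such that under Assumptions \ref{as2} and \ref{as3},
\[
\E\bar R(\wt\w)\le\bar\xi+CB^2N^{-1/2}+2\delta_*\qquad\text{if }p>4.
\]
If $p=4$, the same bound holds with $N^{-1/2}\log(e+N)$ in place of $N^{-1/2}$.

(ii) For every rule, some population with outcomes in $[0,1]$, $T_1=T_0$ and $\delta_*=0$ is $\min(1,N^{-1/2})$-hard.
\end{theorem}

The rule $\wt\w$ minimizes a pooled, bias-corrected estimate of the pre-treatment risk; see (\ref{Dt}). For $p>4$, the optimal threshold has order $\{\Lambda/(nT_0)\}^{1/2}$ while $T_0\le\Lambda$. It then decreases only logarithmically, and stops at $1/n$. The ratio $r/N^{-1/2}$ lies between $\min\{n,\log(1+T_0)\}^{1/2}$ and $T_0^{1/2}$. So, as $n\to\infty$ with $\rho_M=O(r)$, DSC has the optimal threshold if and only if $T_0$ is bounded.

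\section{Discussion of the assumptions}

Assumptions 1 and 2 of Zhang et al. (2024) imply $\wh\delta=o(\bar\xi)$ and $\min_\cH R_t/\bar\xi\to1$. Their Assumption 4(i) says that $\wh B=O(1)$ with $p=4$. We do not need their variance lower bound 4(ii). They state mixing for the sequences $\wh Q_{jt}(V_m)$ and justify it by the mixing of the draws, which we assume directly. They also allow $\alpha$-mixing with exponent $\nu=s/(s-2)$, $s>2$. The central limit theorem used in that case requires $p=2s$ moments, and then our $\rho_M$ again equals $M^{-1/2}$. With only four moments, Theorem \ref{th3}(i) shows that $M^{-1/2}$ is unattainable in case (b).

Assumption \ref{as2} allows atoms and gaps in the support. Assumption \ref{as3} is not used in Theorems \ref{th1} and \ref{th2}, so the samples there may be dependent across units and periods. The choice $M\asymp n$ is often more than is needed: for $p>4$ in case (a), $\rho_M\le r$ as soon as $M\ge(n/\Lambda)^{p/(2p-4)}$.

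Some link between the pre- and post-treatment risks is unavoidable, since $Q_{1t}$ is not observed after treatment. We have $\delta=\delta_*=0$ if $Q_{jt}=Q_j+g_t$ for functions $g_t$ common to all units. In the affine model $Q_{jt}=\alpha_t+\beta_tQ_j$ of Gunsilius (2023), with $\beta_t>0$, we have $R_t^0=c_t\bar R$ for constants $c_t>0$. Dividing (\ref{period}) below by $c_t$ then gives Theorem \ref{th2}(i) without $\delta$, and with $B^2/\min_tc_t$ in place of $B^2$. Theorem \ref{th4} requires the risks to agree only on average over time. Its hard populations for large $T_0/\Lambda$ do vary over time.

\section{Conclusion}

We have found the exact worst-case condition for the asymptotic optimality of DSC under any moment of order above two. The draws impose no restriction on the number of controls, and sampling imposes a logarithmic one. Above four moments we have also found the exact condition for the best rule. For the best rule, a logarithmic gap remains at $p=4$, and we have not treated growing $T_0$ for $p<4$. Our hard populations are discrete, so smaller thresholds may hold under smoothness assumptions.

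\appendix
\section*{Appendix}
\numberwithin{equation}{section}

Throughout, $\underline q=\min(q,1-q)$, and $|I|$ is the Lebesgue measure of a set $I$.

\section{Proof of Theorem \ref{th1}}

\begin{lemma}\label{cell}
Under Assumption \ref{as1}, for $\eta\in(0,1)$, $s\ge1$ and any interval $I\subset(0,1)$ of length $\ell$,
\[
\Pr\{P_M(I)<(1-\eta)\ell\}\le C_s\{(M_e\ell)^{-s}+M_e^{-1}\}.
\]
\end{lemma}

\begin{proof}
Let $X_m=\one_I(V_m)-\ell$, and let $\sigma(b)$ be the largest $L^2$ norm of a sum of at most $b$ consecutive $X_m$. In case (b), $|\E X_mX_{m+k}|\le\min(\ell,Ak^{-\nu})$, so $\sigma(b)^2\le Cb\ell^{1-1/\nu}$. In case (a) we use the doubling argument of Ibragimov (1975). Functions of the draws separated by a gap $g$ have correlation at most $2\phi(g)^{1/2}$. Removing $g=\lceil b^{1/3}\rceil$ terms after the first $b$ gives
\[
\sigma(2b)\le\{2+4\phi(g)^{1/2}\}^{1/2}\sigma(b)+g\ell^{1/2}.
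\]
So $z_i=\sigma(2^i)(2^i\ell)^{-1/2}$ satisfies $z_{i+1}\le(1+C2^{-i\nu/6})z_i+C2^{-i/6}$. It is therefore bounded, and $\sigma(b)^2\le Cb\ell$.

Put $u=\lceil\max(s,1/\nu)\rceil$ and $k=\lceil8u/\eta\rceil$. We may assume $M\ge k$ and $M_e\ell\ge1$. Split the draws into $k$ consecutive blocks with lengths between $M/(2k)$ and $2M/k$. Call a block deficient if the fraction of its draws in $I$ is below $(1-\eta/2)\ell$. By Chebyshev's inequality this has probability at most $\varepsilon=C_s/(M_e\ell)$, in both cases.

If $P_M(I)<(1-\eta)\ell$, the deficient blocks contain more than $\eta M/2$ draws, because $(1-\eta/2)^2\ge1-\eta$. There are then at least $2u$ of them, and $u$ of these are pairwise non-adjacent. By induction, $u$ given non-adjacent blocks are all deficient with probability at most $(\varepsilon+C_sM^{-\nu})^u$ in case (a), and at most $\varepsilon^u+C_sM^{-\nu}$ in case (b). Sum over the at most $2^k$ choices.
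\end{proof}

\begin{lemma}\label{disc}
Under Assumption \ref{as1}, for $\eta\in(0,1)$ there is a function $Z\ge0$ of the draws, with $\E Z\le C\rho_M$, such that for all nondecreasing $f,g\in L^p(0,1)$,
\[
(1-\eta)^2\|f-g\|^2\le\int(f-g)^2dP_M+Z\max(\|f\|_p,\|g\|_p)^2 .
\]
\end{lemma}

\begin{proof}
Normalize the maximum to one and put $h=f-g$. By monotonicity, $|f(q)|,|g(q)|\le\underline q^{-1/p}$. We treat $(0,1/2)$; the other half is symmetric. Let $\beta=p/(p-1)$, $K=\lceil M_e^{1/\beta}\rceil$, $q_i=(i/K)^\beta/2$ and $I_i=(q_i,q_{i+1})$ for $1\le i<K$. Then
\[
q_i\asymp i^\beta/M_e,\qquad |I_i|\asymp i^{1/(p-1)}/M_e,\qquad |I_i|q_i^{-2/p}\asymp\rho_M\,i^{-1/(p-1)} .
\]
The end interval contributes $\int_0^{q_1}h^2\le C\rho_M$.

Call $I_i$ bad if $P_M(I_i)<(1-\eta)|I_i|$. The integral of $h^2$ over the bad intervals is at most $Z'=4\sum_{\rm bad}|I_i|q_i^{-2/p}$. Lemma \ref{cell} with $s=2(p-1)$ gives $\E Z'\le C\rho_M\sum_{i<K}(i^{-2}+M_e^{-1})\le C\rho_M$.

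Let $o_i$ be the oscillation of $h$ on $I_i$. For $v,q\in I_i$ we have $h(v)^2\ge(1-\eta)h(q)^2-o_i^2/\eta$. If $I_i$ is not bad, it follows that
\[
\int_{I_i}h^2dP_M\ge(1-\eta)|I_i|\inf_{I_i}h^2\ge(1-\eta)^2\int_{I_i}h^2-|I_i|o_i^2/\eta .
\]
By monotonicity, $\sum_{2^k\le i<2^{k+1}}o_i\le4q_{2^k}^{-1/p}$. Hence $\sum_i|I_i|o_i^2\le C\rho_M\sum_{k\ge0}2^{-k/(p-1)}\le C\rho_M$. This half of $(0,1)$ thus contributes $Z'+C\rho_M$ to $Z$.
\end{proof}

Apply Lemma \ref{disc} to $f=\sum_j\wh w_{jt}\wh Q_{jt}$ and $g=\wh Q_{1t}$, with its parameter $\eta'$ chosen so that $(1-\eta')^{-2}=1+\eta$. Since $L_t(\wh\w_t)\le L_t(\wo)$ and $\E[L_t(\wo)\mid\mathcal D]=R_t(\wo)$,
\[
\E[R_t(\wh\w_t)\mid\mathcal D]\le(1+\eta)R_t(\wo)+C\wh B^2\rho_M .
\]
Replacing $R_t$ by $\bar R$ on both sides costs at most $3\sup_\cH|R_t-\bar R|$. Convexity gives $\bar R(\wh\w)\le\sum_t\lambda_t\bar R(\wh\w_t)$, which proves the bound. For optimality, apply Markov's inequality conditionally to $\bar R(\wh\w)/\bar\xi-1\ge0$, and then let $\eta\downarrow0$. \qed

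\section{Proof of Theorem \ref{th2}}

Take $B=1$, fix $t\in\cT_0$ and drop it from the notation, except in $\wh\w_t$. Put $\epsilon=\Lambda/n\le1$ and $\tau=\epsilon^{-1/p}$, so that
\begin{equation}\label{tau}
\epsilon\tau^2=\epsilon^{1-2/p}\le r,\qquad (\epsilon\tau^{(4-p)_+})^{1/2}\le r .
\end{equation}
A superscript $\tau$ on a quantile function means clipping to $[-\tau,\tau]$. Let $L^\tau$ and $R^\tau$ be $L$ and $R$ computed from the $\wh Q_j^\tau$. Clipping is used only in the proof.

We need a standard maximal inequality. For $k\le K$, let $S_k$ be the norm of the centered average of $n$ i.i.d.\ vectors $X_{kl}$ in a separable Banach space, with $\|X_{kl}\|\le U$ and $\E\|X_{kl}\|^2\le v$. Then, under any dependence across $k$,
\begin{equation}\label{max}
\E\max_kS_k\le\max_k\E S_k+C\sqrt{v\log(2K)/n}+CU\log(2K)/n .
\end{equation}
Indeed, the Doob martingale increments of $S_k$ are bounded by $(\|X_{kl}\|+\E\|X_{kl}\|)/n$ (Yurinskii, 1976), so Bernstein's inequality and a union bound apply.

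\begin{lemma}\label{samp}
Let $\cE=\{q:\max_j|\wh Q_j(q)|>\tau\}$. Then
\[
\E\max_j\|\wh Q_j^\tau\|_p^p\le C,\qquad \E|\cE|\le C\epsilon,\qquad \E\sup_\cH|R^\tau-R^0|\le Cr .
\]
\end{lemma}

\begin{proof}
Each $\|\wh Q_j^\tau\|_p^p$ is an average of i.i.d.\ variables in $[0,1/\epsilon]$ with mean at most one. So (\ref{max}) with $U=v=1/\epsilon$ gives the first bound. The sets $\{\wh Q_j>\tau\}$ are nested, being intervals that end at $1$. The sets $\{\wh Q_j<-\tau\}$ are also nested. Hence $|\cE|\le2\epsilon\max_j\|\wh Q_j^\tau\|_p^p$, which gives the second bound.

For the third, $\sup_\cH|R^\tau-R^0|\le4\max_{i,j}|\langle\wh Q_i^\tau,\wh Q_j^\tau\rangle-\langle Q_i,Q_j\rangle|$. By H\"older's inequality, $|\langle Q_i^\tau,Q_j^\tau\rangle-\langle Q_i,Q_j\rangle|\le(2\epsilon)^{1-2/p}$. With $e_i=\wh Q_i^\tau-Q_i^\tau$, it therefore suffices to prove
\begin{equation}\label{goal}
\E\max_{i,j}\Big(\|e_i\|^2+\int|e_i||Q_j^\tau|\Big)\le Cr .
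\end{equation}
We compare with a weighted $L^1$ distance between distribution functions, in the manner of Bobkov and Ledoux (2019). Fix $i,j$ and set
\[
b(u)=\sup_{|I|\ge u}\frac1{|I|}\int_I\max(1,|Q_i^\tau|,|Q_j^\tau|),
\]
where $I$ ranges over measurable subsets of $(0,1)$. Then $b$ is nonincreasing, $1\le b\le\tau$, and $\|b\|_p\le6$ by Hardy's inequality. Let $m_x=\min\{F_i(x),1-F_i(x)\}$ and $\mathcal X=\{x:|x|<\tau,\ m_x>0\}$. Monotonicity gives $|Q_j^\tau(q)|\le b(\underline q)$, and $|x|\le b(m_x)$ for $x\in\mathcal X$.

For $|x|<\tau$, the levels $q$ at which exactly one of $Q_i^\tau(q)$ and $\wh Q_i^\tau(q)$ is at most $x$ form the interval between $F_i(x)$ and $\wh F_i(x)$. Almost surely it is empty whenever $m_x=0$. The average of $|Q_j^\tau|$ over this interval is at most $b(m_x/2)$: either its length is at least $m_x/2$, or all its points have $\underline q\ge m_x/2$. Also $(u-v)^2\le4|\int_u^v|x|dx|$. By Fubini's theorem,
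\[
\|e_i\|^2+\int|e_i||Q_j^\tau|\le5S_{ij},\qquad S_{ij}=\int_{\mathcal X}b(m_x/2)|\wh F_i(x)-F_i(x)|\,dx .
\]

We first bound the mean. Since $\E|\wh F_i(x)-F_i(x)|\le(m_x/n)^{1/2}$, the Cauchy--Schwarz inequality gives
\[
n(\E S_{ij})^2\le\int_{-\tau}^\tau(1+|x|)^{3-p}dx\int_{\mathcal X}(1+|x|)^{p-3}m_xb(m_x/2)^2dx .
\]
Now $m_xb(m_x/2)^2\le2\int_0^{m_x}b(u)^2du$, and $u\le m_x$ implies $|x|\le b(u)$. So the second integral is at most $C\int_0^1b^p\le C$. The first is at most $C$, $C\log(en)$ or $C\tau^{4-p}$ according as $p>4$, $p=4$ or $p<4$. Thus $\E S_{ij}\le Cr$.

Next write an observation as $Q_i(W)$ with $W$ uniform. Then $S_{ij}$ is the norm, in $L^1(\mathcal X,b(m_x/2)dx)$, of a centered average of copies of
\[
X(x)=\one\{W\le F_i(x)\}-\one\{1/2\le F_i(x)\}.
\]
If $X(x)\ne0$, then $m_x\ge\underline W$ and so $|x|\le b(\underline W)$. Hence $\|X\|\le2b(\underline W/2)^2\le2\tau^2$ and $\E\|X\|^2\le16\int_0^1b^4\le C\tau^{(4-p)_+}$. Now (\ref{max}) and (\ref{tau}) give (\ref{goal}).
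\end{proof}

\noindent\emph{Part (i).} Clipping changes nothing outside $\cE$. Therefore
\[
L^\tau(\wh\w_t)\le L(\wh\w_t)+4\tau^2P_M(\cE)\le L(\wo)+4\tau^2P_M(\cE).
\]
We have $\E P_M(\cE)=\E|\cE|$. Since $\wo$ is nonrandom, $\E\|\wh h_{\wo}\|_p^p\le2^p$. H\"older's inequality then gives $\E L(\wo)\le\E R^\tau(\wo)+4(\E|\cE|)^{1-2/p}$. By Lemma \ref{samp},
\begin{equation}\label{basic}
\E L^\tau(\wh\w_t)\le R^0(\wo)+Cr .
\end{equation}
Apply Lemma \ref{disc} to $\sum_j\wh w_{jt}\wh Q_j^\tau$ and $\wh Q_1^\tau$. As $Z$ is independent of the data, Lemma \ref{samp} and (\ref{basic}) yield
\begin{equation}\label{period}
\E R^0(\wh\w_t)\le(1+\eta)R^0(\wo)+C(r+\rho_M).
\end{equation}
Pass to $\bar R$ and average over $t$, as in Appendix A.

\medskip\noindent\emph{Part (ii).} Given $\mathcal D$, apply (\ref{max}) to the $M$ variables $\wh Q_i^\tau(V_m)\wh Q_j^\tau(V_m)$, with $U=\tau^2$ and $v=\max_j\|\wh Q_j^\tau\|_4^4$. Lemma \ref{samp} gives $\E v\le C\tau^{(4-p)_+}$, so $\E\sup_\cH|L^\tau-R^\tau|\le Cr$. With (\ref{basic}) and Lemma \ref{samp}, this gives $\E R^0(\wh\w_t)\le R^0(\wo)+Cr$. Conclude as before.

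\medskip\noindent\emph{Part (iii).} By H\"older's inequality,
\[
\E\sup_\cH|L-L^\tau|\le4\,\E\int_\cE\max_j\wh Q_j^2\le4(J+1)^{2/p}(\E|\cE|)^{1-2/p}.
\]
Hence $\E\sup_\cH|L-R^0|\le CJ^{2/p}r$. On $\cH$ write $L(\w)=\w^\top\wh G\w$ and $\bar R(\w)=\w^\top G\w$, using the Gram matrices of the differences between the controls and the treated unit. Evaluation at vertices and midpoints of edges shows that $\max_{i,j}|\wh G_{ij}-G_{ij}|\le3\sup_\cH|L-\bar R|$. For $\mathbf u=\wh\w_t-\wo$, the first-order conditions are $\mathbf u^\top G\wo\ge0\ge\mathbf u^\top\wh G\wh\w_t$. Thus
\[
\kappa|\mathbf u|^2\le\mathbf u^\top G\mathbf u\le\mathbf u^\top(G-\wh G)\wh\w_t\le3J^{1/2}|\mathbf u|\sup_\cH|L-\bar R| .
\]
Divide by $\kappa|\mathbf u|$, take expectations and average over $t$. \qed

\section{Proof of Theorem \ref{th3}}

We give three time-invariant constructions. A bound $B\le C$ suffices, because outcomes can be rescaled. We use repeatedly that $X\in[0,1]$ and $\E X\ge2c$ imply $\Pr(X\ge c)\ge c$. Part (i) follows by choosing the construction with the largest rate.

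\subsection{The number of controls}

Consider a rule $\w$ that uses $T$ periods, and put $\epsilon=\min\{1,\Lambda/(nT)\}$. Outcomes take the values $0$ and $\tau$. The probability of $\tau$ is $a$ for the treated unit. Under hypothesis $j$ it is $a+\gamma$ for control $j$ and $a+2\gamma$ for the other controls. Under hypothesis $0$ it is $a+2\gamma$ for all controls. Take
\[
(a,\gamma,\tau)=(1/4,\ \epsilon^{1/2}/50,\ 1)\ \text{ if }p\ge4,\qquad (a,\gamma,\tau)=(0,\ \epsilon/50,\ \epsilon^{-1/p})\ \text{ if }p<4 .
\]
Under hypothesis $j$, $\bar R(\w)=\tau^2\gamma\{1+(1-w_j)^2\}$, so $\bar\xi\asymp\epsilon^{\min(1/2,\,1-2/p)}$.

For one observation of control $j$, the $\chi^2$ divergence of hypothesis $j$ from hypothesis $0$ is at most $\epsilon/50$. For the whole sample it is thus at most $(eJ)^{1/50}-1\le J/16$. By the Cauchy--Schwarz inequality, $\E_jw_j\le\E_0w_j+(J\E_0w_j^2/16)^{1/2}$. Therefore
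\begin{equation}\label{avg}
J^{-1}\sum_j\E_jw_j\le J^{-1}+1/4\le3/4 .
\end{equation}
Some $j$ has $\E_j(1-w_j)\ge1/4$, and $T=T_0$ proves part (ii). For DSC, (\ref{avg}) holds for each $\wh\w_t$ with $T=1$, and hence for $\wh\w$ by linearity. This gives the rate $r$, apart from the term $\log n$ at $p=4$.

\subsection{The number of draws}

We need $\ell\asymp1/M_e$ such that, with probability at least $1/4$, no draw lies in $(1-\ell,1)$. In case (a), take i.i.d.\ draws and $\ell=1/(2M)$.

In case (b), let $b=\lceil M^{1/(\nu+1)}\rceil$ and $\ell=b^{-\nu}/2$. Generate the draws in independent blocks of length $b$. With probability $\ell$ a block is i.i.d.\ uniform on $(1-\ell,1)$, and otherwise it is i.i.d.\ uniform on $(0,1-\ell)$. Then $\alpha(k)=0$ for $k\ge b$. For $k<b$, at most one block meets both past and future, and these are independent given that this block is of the second kind. So $\alpha(k)\le3\ell\le2k^{-\nu}$. There are at most $1/\ell$ blocks, and $(1-\ell)^{1/\ell}\ge1/4$.

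Let $I=(1-\ell/4,1)$ and $\tau=\ell^{-1/p}$. Take two controls, with
\[
Q_1=0,\qquad Q_2=\tau\one_I+\tfrac14\tau\ell^{1/2}(1-\one_I),\qquad Q_3=2\tau\one_I .
\]
Then $\bar R(\w)=\frac14\tau^2\ell\{(1+w_3)^2+\frac14(1-\ell/4)(1-w_3)^2\}$. The expression in braces has derivative at least one in $w_3$, and $\bar\xi\asymp\rho_M$. By Markov's inequality, $\wh Q_{3t}$ vanishes on $(0,1-\ell]$ with probability at least $3/4$. If also no draw exceeds $1-\ell$, then $\wh w_{3t}=1$, because $\wh Q_{2t}>0$. Hence $\E\wh w_3\ge3/16$, and the population is $\rho_M$-hard.

\subsection{The logarithm at $p=4$}

Let $K=\lfloor\log_{16}n\rfloor$. We may assume $K\ge1$ and $M\ge n/K$, since otherwise one of the preceding rates dominates. Use i.i.d.\ draws and put
\[
Q(q)=\sum_{k=1}^Ks_k\one\{q>1-16^{-k}\},\qquad s_k=2^kK^{-1/4},
\]
so that $\|Q\|_4\le2$. Three independent samples from $Q$ have empirical quantile functions $\check Q_i=\sum_ks_k\one\{q>1-a_{ik}\}$, where $na_{ik}$ is binomial with parameters $(n,16^{-k})$. Let $d_{ij}$ be the $L^2(P_M)$ distance between $\check Q_i$ and $\check Q_j$.

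At each $q$, the nonzero terms of $\check Q_2-\check Q_3$ have the same sign. So $\|\check Q_2-\check Q_3\|^2$ lies between $W=\sum_ks_k^2|a_{2k}-a_{3k}|$ and $4W$. Since $n16^{-k}\ge1$, the $L^2$ and $L^4$ norms of $a_{2k}-a_{3k}$ both have order $4^{-k}n^{-1/2}$. By H\"older's inequality, so does its $L^1$ norm. Thus
\[
\E d_{23}^2\ge c(K/n)^{1/2},\qquad \E d_{23}^4\le16\E W^2+C/M\le CK/n .
\]
The Paley--Zygmund inequality gives $u>0$ with $u^2\asymp(K/n)^{1/2}$ and $\Pr(d_{23}\ge100u)\ge c$.

Take $Q_1=Q$, $Q_2=Q+u$ and $Q_3=Q+2u$, so that $\bar R(\w)=u^2(1+w_3)^2$. By exchangeability, with probability at least $c/6$ we have $d_{23}\ge d_{12}\ge d_{13}$ and $d_{23}\ge100u$. On this event, the distances $d'_{ij}$ between the shifted functions satisfy $|d'_{ij}-d_{ij}|\le d_{23}/50$. The minimizer of $L_t$ over $w_3\in\mathbb R$ is then
\[
\frac12+\frac{(d'_{12})^2-(d'_{13})^2}{2(d'_{23})^2}\ge\frac14 .
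\]
So $\E\wh w_3\ge c$, and the population is $(K/n)^{1/2}$-hard. \qed

\section{Proof of Theorem \ref{th4}}

We use the Jackson kernel $K_d(\omega)=c_d\{\sin(d\omega/2)/\sin(\omega/2)\}^4$, normalized to have mean one on $[-\pi,\pi]$. It is the square of a real trigonometric polynomial of degree $d-1$. Also $c_d\asymp d^{-3}$, and $K_d(\omega)\le Cd(1+d|\omega|)^{-4}$ on $[-\pi,\pi]$. We also use Bernstein's inequality: a polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $e^{dg}$ on $\{\zeta\in\mathbb C:|\zeta-1|+|\zeta+1|\le2\cosh g\}$. See DeVore and Lorentz (1993) for both.

\subsection{Upper bound}

A bound of the following type was used for binomial mixtures by Vinayak et al. (2019). We need a version with a constant prefactor.

\begin{lemma}\label{coef}
Let $P$ have degree at most $d$, where $1\le d\le n$, and let $|P|\le1$ on $[0,1]$. The unbiased estimator of $P(a)$ from a binomial $(n,a)$ count is bounded by $2e^{15d^2/n}$.
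\end{lemma}

\begin{proof}
Rescale to $[-1,1]$, so that we estimate $P(\E z_1)$ from i.i.d.\ signs $z_1,\dots,z_n$. Let $e_k$ be the $k$th elementary symmetric polynomial. By Taylor's formula, for each fixed $x$ the statistic
\[
\Phi(z)=\sum_{k=0}^d\frac{P^{(k)}(x)}{k!}\binom nk^{-1}e_k(z_1-x,\dots,z_n-x)
\]
is symmetric and unbiased. Such an estimator is unique, so $\Phi$ does not depend on $x$. Fix $z$, take $x=n^{-1}\sum_lz_l$ and put $\sigma^2=1-x^2$. If $\sigma=0$, then $\Phi(z)=P(x)$. Suppose $\sigma>0$.

For complex $u$ we have $\prod_l|1+u(z_l-x)|^2\le e^{n\sigma^2|u|^2}$. Cauchy's estimate on $|u|^2=k/(n\sigma^2)$, together with $\binom nk\ge(n/k)^k$, gives $\binom nk^{-1}|e_k|\le\sigma^k(ek/n)^{k/2}$.

Next, $|s+u|\le s+\operatorname{Re}u+|u|^2/(2s)$ for $s>0$. So $|u|\le g\sigma$ implies
\[
|1-x-u|+|1+x+u|\le2+g^2\le2\cosh g .
\]
Bernstein's inequality and Cauchy's estimate with $g=k/d$ give $\sigma^k|P^{(k)}(x)|/k!\le(ed/k)^k$. Using $(y/k)^k\le e^{y/e}$, we conclude that
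\[
|\Phi(z)|\le1+\sum_{k\ge1}2^{-k}\Big(\frac{4e^3d^2}{nk}\Big)^{k/2}\le2e^{15d^2/n}.\qedhere
\]
\end{proof}

Write $a=\sin^2(\theta/2)$ and $b=\sin^2(\theta'/2)$, and call $\theta,\theta'\in[0,\pi]$ the angles. Let $n\wh a$ and $n\wh b$ be independent binomial $(n,a)$ and $(n,b)$ counts. The sub-Gaussian norm is denoted by $\|\cdot\|_{\psi_2}$.

\begin{lemma}\label{deb}
For $1\le d\le n$ there is a linear map $f\mapsto\wt f$ with the following property. If $f(a,b)$ is $S$-Lipschitz in each angle, then for all $a,b$,
\[
|\E\wt f(\wh a,\wh b)-f(a,b)|\le CS/d,\qquad \|\wt f(\wh a,\wh b)-f(a,b)\|_{\psi_2}\le CSe^{30d^2/n}n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $S=1$. Two Bernoulli laws whose angles differ by $u$ have Kullback--Leibler divergence at least $-2\log\cos(u/2)\ge u^2/4$. By Chernoff's bound, the angle of $\wh a$ satisfies $\Pr(|\wh\theta-\theta|\ge u)\le2e^{-nu^2/4}$. Hence $\|f(\wh a,\wh b)-f(a,b)\|_{\psi_2}\le Cn^{-1/2}$, and $\beta(a,b)=f(a,b)-\E f(\wh a,\wh b)$ is bounded by $Cn^{-1/2}$. The Fisher information for each angle is $n$. By the Cauchy--Schwarz inequality, $\beta$ is therefore $C$-Lipschitz in each angle.

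Extend $\beta$ evenly and periodically in the angles, and convolve it in each with $K_{\lceil d/2\rceil}$. The result is a polynomial $P(a,b)$ of degree at most $d$ in each variable, with $|P|\le Cn^{-1/2}$ and $|P-\beta|\le C/d$. Lemma \ref{coef}, applied in each variable in turn, bounds its unbiased estimator by $Ce^{30d^2/n}n^{-1/2}$. Let $\wt f$ be the sum of $f$ and this estimator.
\end{proof}

Take $B=1$. We may assume $N\ge1$, since $R_t^0\le4$ for $t\in\cT_0$. With $D_{ij}=T_0^{-1}\sum_{t\in\cT_0}\|Q_{it}-Q_{jt}\|^2$,
\begin{equation}\label{quad}
\frac1{T_0}\sum_{t\in\cT_0}R_t^0(\w)=\sum_{j\ge2}w_jD_{1j}-\frac12\sum_{i,j\ge2}w_iw_jD_{ij}.
\end{equation}
From $(v-u)_+^2=2\iint_{x<y}\one\{u\le x,\ y<v\}\,dx\,dy$ we obtain the classical identity
\[
\|Q_{it}-Q_{jt}\|^2=2\iint_{x<y}\big[\{F_{it}(x)-F_{jt}(y)\}_++\{F_{jt}(x)-F_{it}(y)\}_+\big]dx\,dy .
\]
For $x<y$ put $u_x=\max(1,-x)^{-p}$, $v_y=\max(1,y)^{-p}$, $s_{xy}=\min(u_x,v_y)=\max(1,|x|,|y|)^{-p}$, and
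\[
f_{xy}(a,b)=\{\min(a,u_x)-\max(b,1-v_y)\}_+ .
\]
By Markov's inequality, $\{F_{it}(x)-F_{jt}(y)\}_+=f_{xy}(F_{it}(x),F_{jt}(y))\le s_{xy}$. The function $f_{xy}$ varies with an argument $q$ only when $q\in[1-v_y,u_x]$, and there $q(1-q)\le s_{xy}$. So it is $s_{xy}^{1/2}$-Lipschitz in each angle.

Let $d=\lceil N^{1/2}/16\rceil\le n$ and $\tau=N^{1/p}$. Set $\wt D_{ii}=0$ and, for $i\ne j$,
\begin{equation}\label{Dt}
\wt D_{ij}=\frac2{T_0}\sum_{t\in\cT_0}\iint_{-\tau<x<y<\tau}\big[\wt f_{xy}(\wh F_{it}(x),\wh F_{jt}(y))+\wt f_{xy}(\wh F_{jt}(x),\wh F_{it}(y))\big]dx\,dy .
\end{equation}
Let $\wt\w$ minimize the right side of (\ref{quad}) over $\cH$, with $\wt D$ in place of $D$.

The region omitted in (\ref{Dt}) contributes at most $C\tau^{2-p}\le CN^{-1/2}$ to $D_{ij}$. For fixed $x,y,i,j$, the summands are independent over $t$. Move the maximum inside the integral, and use Lemma \ref{deb} and the sub-Gaussian maximal inequality. This gives
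\[
\E\max_{i,j}|\wt D_{ij}-D_{ij}|\le CN^{-1/2}+C\Big(\frac1d+\frac{e^{30d^2/n}}{\sqrt{nz}}\Big)\iint_{-\tau<x<y<\tau}s_{xy}^{1/2}dx\,dy,
\]
where $z=T_0/\Lambda$. The integral is at most $C$ if $p>4$, and at most $C\log(e+N)$ if $p=4$. We have $e^{30d^2/n}\le C(1+z)^{1/4}$ and $(1+z)^{1/2}\log(1+z)\le z$, so the bracket is at most $CN^{-1/2}$. Finally, $\bar R(\wt\w)-\bar\xi\le3\max_{i,j}|\wt D_{ij}-D_{ij}|+2\delta_*$. This proves part (i).

\subsection{Lower bound}

Let $z=T_0/\Lambda$, and let $z_0\ge100$ be an absolute constant chosen below. If $z\le z_0$, then $N\asymp nz$, and the construction of Appendix C.1 with $T=T_0$ suffices. Assume $z>z_0$ and put $d=\lceil N^{1/2}\rceil$, so that $d^2\ge n$.

\medskip\noindent\emph{Step 1: two laws.} For $i=0,1$, give mass $K_d(\omega)/(4d)$ to each point $\omega\in\frac{\pi}{2d}(\mathbb Z+i/2)$ of $(-\pi,\pi]$. The total mass is one, because $K_d$ has degree below $4d$. Let $\mu_i$ be the law of $a(\omega)=(1+\sin\omega)/2$, and let $H_i(q)=\mu_i(a<q)$. Write $\bar\mu$ and $\bar H$ for the averages over $i$, and put
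\[
\Delta=\|H_0-\bar H\|^2,\qquad v_0=\int H_0(1-H_0),\qquad \bar v=\int\bar H(1-\bar H)\ge\Delta .
\]
All three have order $1/d$. The upper bounds follow from $\int(a-1/2)^2d\mu_i\le C/d^2$. For the lower bounds, $\mu_0$ has atoms of mass at least $c$ at $a(0)=1/2$ and at $a(\pi/(2d))$, so $v_0\ge c/d$. Moreover $H_0$ jumps by at least $c$ at $1/2$, while $H_1$ is constant within distance $c/d$ of $1/2$. So $\Delta\ge c/d$.

Let $\Pi_i$ be the mixture of the binomial $(n,a)$ laws under $\mu_i$. We claim that their total variation distance satisfies
\begin{equation}\label{tv}
\mathrm{TV}(\Pi_0,\Pi_1)\le5/z^2 .
\end{equation}
Let $\Psi(\omega)$ be the binomial $(n,a(\omega))$ probability of a set $E$, and let $\psi_k$ be the Fourier coefficients of $\Psi K_d$. Summing over the two grids gives $\Pi_0(E)-\Pi_1(E)=2\sum_{l\text{ odd}}\psi_{4dl}$. If $N=n^2$, then $\Psi K_d$ has degree below $4d$, and the sum vanishes.

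Otherwise $d^2/n\ge\log(1+z)$. On the lines $|\operatorname{Im}\omega|=g$ we have $|\Psi|\le(|a|+|1-a|)^n=\cosh^ng\le e^{ng^2/2}$. By Parseval's identity, the mean of $|K_d|$ on these lines is at most $e^{2dg}$. Shifting the contour, with $g=2d|l|/n$, gives
\[
|\psi_{4dl}|\le\exp(-4d|l|g+2dg+ng^2/2)\le e^{-2d^2l^2/n}.
\]
Summation over $l$ proves (\ref{tv}).

\medskip\noindent\emph{Step 2: random populations.} For $t\in\cT_0$ let $Q_{1t}=H_0$, $Q_{J+1,t}=\bar H$, and $Q_{jt}(q)=\one\{q>a_{jt}\}$ for $2\le j\le J$, where the $a_{jt}$ are independent. Under hypothesis $0$ they all have law $\bar\mu$. Under hypothesis $j\in\{2,\dots,J\}$, those of control $j$ have law $\mu_0$ instead. The post-treatment periods repeat these distributions, so $\delta_*=0$. The expectations of $\bar R$ over the $a_{jt}$ are
\[
\cR_0(\w)=\Delta+\bar v\sum_{i=2}^Jw_i^2,\qquad \cR_j(\w)=\Delta(1-w_j)^2+v_0w_j^2+\bar v\sum_{2\le i\le J,\,i\ne j}w_i^2 .
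\]
Their minima are $\Delta$ and $\Delta v_0/(\Delta+v_0)$, both of order $1/d$. The second is attained with $w_j=w_*:=\Delta/(\Delta+v_0)\ge c$ and $w_{J+1}=1-w_*$. For a given rule $\w$, let $\mathcal A=\{\max_{2\le j\le J}w_j\ge w_*/2\}$. On $\mathcal A$ we have $\cR_0(\w)-\min\cR_0\ge c/d$. Off $\mathcal A$ we have $\cR_j(\w)-\min\cR_j\ge c/d$ for every $j\ge2$.

The $\chi^2$ divergence of $\Pi_0$ from $(\Pi_0+\Pi_1)/2$ is at most $\mathrm{TV}(\Pi_0,\Pi_1)$. The likelihood ratios of hypotheses $2,\dots,J$ are independent under hypothesis $0$. So the $\chi^2$ divergence of their uniform mixture from hypothesis $0$ is at most
\[
\frac{(1+5/z^2)^{T_0}-1}{J-1}\le\frac{(eJ)^{5/z}-1}{J-1}\le\frac{25}z\le\frac14 .
\]
The total variation distance is thus at most $1/4$. Consequently there is a hypothesis, with expected risk $\cR$, under which
\begin{equation}\label{err}
\Pr\{\cR(\w)\ge\min\cR+c/d\}\ge3/8 .
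\end{equation}

\medskip\noindent\emph{Step 3: a fixed population.} Work under that hypothesis, and let $\w^\dagger$ minimize $\cR$. Split the integral defining $\bar R$ into the window $|q-1/2|\le z^{1/4}/d$ and its complement. For any fixed weight, compare each quantile function with $\one\{q>1/2\}$. This shows that the complement has expected contribution at most
\[
4\max_i\int\big(|a-1/2|-z^{1/4}/d\big)_+d\mu_i\le Cz^{-1/4}/d .
\]
The window contributes a quadratic form in the weight, whose entries are averages of $T_0$ i.i.d.\ variables bounded by $2z^{1/4}/d$. By (\ref{max}) for bounded variables, its largest deviation from its mean over $\cH$ has expectation at most $C(z^{1/4}/d)(\Lambda/T_0)^{1/2}=Cz^{-1/4}/d$. By Markov's inequality, with probability at least $7/8$ over the $a_{jt}$,
\[
\bar R\ge\cR-Cz^{-1/4}/d\ \text{ on }\cH,\qquad \bar R(\w^\dagger)\le\min\cR+Cz^{-1/4}/d .
\]
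Choose $z_0$ large. On this event $\bar\xi\asymp1/d$, and the event in (\ref{err}) implies $\bar R(\w)\ge\bar\xi+c/(2d)$. The two events occur together with probability at least $1/4$. Hence some realization of the $a_{jt}$ has $\bar\xi\asymp1/d$ and gives the event $\bar R(\w)\ge\bar\xi+c/(2d)$ conditional probability at least $1/4$. That population is $N^{-1/2}$-hard. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.} 105, 493--505.

Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. \emph{Amer. Econ. Rev.} 93, 113--132.

Alvarez, L. A. F. and Orestes, V. M. (2026). Quantile mixture models: theory and applications. arXiv:2612.35512.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261.

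Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

Gunsilius, F. (2023). Distributional synthetic controls. \emph{Econometrica} 91, 1105--1117.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20, 135--141.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64, 6672--6706.

Lecu\'e, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. \emph{Bernoulli} 19, 2153--2166.

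Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.

Van Dijcke, D., Gunsilius, F. and Wright, A. (2026). Return to office and the tenure distribution. arXiv:2405.04352.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 6448--6457.

Wied, D. (2026). A synthetic control approach to conditional distributional treatment effects. arXiv:2606.09625.

Yurinskii, V. V. (1976). Exponential inequalities for sums of random vectors. \emph{J. Multivariate Anal.} 6, 473--499.

Zhang, L., Zhang, X. and Zhang, X. (2024). Asymptotic properties of the distributional synthetic controls. arXiv:2405.00953.

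Zhang, X., Wang, W. and Zhang, X. (2022). Asymptotic properties of the synthetic control method. arXiv:2211.12095.

\endgroup
\end{document}
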